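# WHICH RANKING IS RIGHT? LABEL-FREE SELECTION BETWEEN A RETRIEVER AND A RE-RANKER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retriever and a re-ranker order the same documents, so their disagreements are free to observe. Deciding which of them is wrong normally takes labels or a third ranker. We ask whether the two orders alone can decide it, when scores are independent given relevance and their distributions are unknown. First, an explicit statistic of five documents compares the two AUCs, whereas no statistic of four can do so in general. Second, for pools of at least six documents, both AUCs are identified for every law of the number of relevant documents outside two explicit families, and identification can fail in both. If every pool has at least two irrelevant documents and some have two relevant ones, all utility gaps and the routing headroom are identified as well. Third, when the number of relevant documents is fixed and known, only the retriever has to score documents independently, which brings test-time adapted re-rankers within the result. The price can be high: with two relevant documents among $N$, the comparison takes $\Theta(N^4)$ unlabeled queries.

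## 1 INTRODUCTION

Test-time adaptation pulls a re-ranker's scorer toward its retriever, so its value depends on which of the two was right. Anonymous (2027) prove that label-free selection fails when relevance may depend arbitrarily on the rankings. They also find that the overlap between two rankings locates their disagreements without attributing them. Independent errors do not seem to help: agreement between two independent judges measures a product of their skills, and the usual way to separate the factors is to add a third judge.

A ranking, however, carries more than an agreement rate. Take five documents and a perfect retriever. Let the scorer recognize each relevant document with probability $1/2$, place the recognized ones first, and otherwise order at random. With one relevant document, exchanging the two systems leaves the law of the two orders unchanged. With two, the scorer's first document is the retriever's second with probability $0.425$, while the retriever's first is the scorer's second with probability $0.2375$. The second relevant document has broken the symmetry.

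We determine when such asymmetries reveal the better ranker, with neither ranker known in advance.

- **Five documents compare two rankers (Theorem 1).** A closed formula cancels all unknown features of the score distributions. Patterns on four documents cannot do this, whatever the law of the labels.
- **The exceptions are classified (Theorem 2).** Identification can fail only if the number of relevant documents is essentially binomial, or if no pool contains two documents of each kind.
- **Adapted actions are covered (Theorem 3).** With a known number of relevant documents, the scorer may be listwise and its quality may vary between queries. The value of every adapted and routed action is still identified.
- **A certificate and its cost (Section 4).** We give a finite-sample rule for replacing the incumbent without labels, and matching bounds of order $N^4$ on the number of queries when two documents are relevant.

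These results restrict the class of conditions, so they are consistent with the worst-case impossibility. We do not claim that any particular pipeline satisfies the independence assumption.

## 2 PROBLEM SETUP

**Pools and labels.** Queries are i.i.d. Each has a pool of $N$ documents, indexed in uniformly random order, with labels $Y\in\{0,1\}^N$. The *count law* is the law of $R=\sum_iY_i$, and $w_r=\Pr(R=r)/\binom Nr$. A pool is *mixed* if $0<R<N$.

**Rankers.** Given $Y$, the retriever's scores $X_i\sim F_{Y_i}$ and the scorer's scores $X_i'\sim F'_{Y_i}$ are $2N$ independent variables. Primes always refer to the scorer. The four distribution functions are continuous, and each ranker is better than chance: $F_1\le F_0$ with $F_1\ne F_0$, and likewise for $F'$. The retriever's *skill* is
$$\alpha=2\,\mathrm{AUC}-1=2\int(F_0-F_1)\,dF_0>0,$$
where AUC is the probability that a relevant document outscores an irrelevant one. A *condition* consists of a count law and the four distributions.

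**What a selector observes.** It sees only the two orders $\sigma,\sigma'$. Reported scores may therefore be distorted by a different increasing map on every query. A quantity is *identified* at a condition if it takes the same value at every condition with the same law of $(\sigma,\sigma')$. In particular, the count law is unknown unless we say otherwise.

**Actions and headroom.** We follow Anonymous (2027). UPSTREAM returns $\sigma$, SKIP returns $\sigma'$, ALL adapts the scorer toward the top of $\sigma$, and ROUTE chooses between two actions using a signal $z$. A utility, such as reciprocal rank or average precision, is a function of the labels in the returned order, and $V(a)$ is its mean under action $a$. If two actions have utility difference $\Delta$ and $\mu(z)=\mathbb E[\Delta\mid z]$, the routing headrooms are
$$H=\min(\mathbb E\Delta_+,\mathbb E\Delta_-),\qquad H_z=\min(\mathbb E\mu(z)_+,\mathbb E\mu(z)_-).$$

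**Reference pairs.** Let $D_j$ be the probability that $Y_1\ne Y_2,\dots,Y_{2j-1}\ne Y_{2j}$. When $D_j>0$, write $\mathbb E_j$ for expectation given this event, and let $p_j=\mathbb E_jY_{2j+1}$ if $2j<N$. Thus $p_j$ is the prevalence among the remaining documents. If $R\equiv r$ with $2\le r\le N-2$ and $N\ge5$, then
$$p_2-p_1=\frac{r-2}{N-4}-\frac{r-1}{N-2}=\frac{2r-N}{(N-2)(N-4)}.\tag{1}$$

## 3 WHEN CAN TWO RANKINGS DECIDE?

For distinct documents $i,j$ and a set $S$ containing neither, let $t_{ij;S}$ be $1$ if the retriever ranks $i$ first among $S\cup\{i,j\}$, $-1$ if it ranks $j$ first, and $0$ otherwise. Write $s_{ij}=t_{ij;\emptyset}$.

**Lemma 1 (Rank contrasts).** *If $|S|=k$, then $\mathbb E[t_{ij;S}\mid Y]=(Y_i-Y_j)P_k(Y_S)$. Here $P_k$ is a symmetric multi-affine polynomial whose top coefficient is $(-1)^k\kappa_k$, with*
$$\kappa_k=\frac{k+2}{k+1}\int(F_0-F_1)^{k+1}\,dF_0>0.$$
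*In particular, $P_0=\alpha$ and $P_1(y)=\gamma-\beta y$ for some $\gamma$, where $\beta=\kappa_1\ge3\alpha^2/8$.*

Consider the label-free moments
$$K_1=\mathbb E[s_{12}s'_{12}],\qquad K_2=\mathbb E[s_{12}s_{34}\,s'_{12}s'_{34}],$$
$$L_1=\mathbb E[t_{12;5}\,s'_{12}],\qquad L_2=\mathbb E[t_{12;5}s_{34}\,s'_{12}s'_{34}],\qquad M=\mathbb E[(t_{12;4}-t_{12;3})\,s'_{12}s'_{34}].$$
The first is the expected Kendall correlation. Define $K_j$ in the same way with $j$ disjoint pairs, and define $L_1',L_2',M'$ by exchanging the rankers.

**Theorem 1 (Five documents, and no fewer).**

*(i) If $N\ge5$ and $D_2>0$, then $K_1,M,M'>0$ and*
$$\frac{L_1K_2-L_2K_1}{K_1M}=(p_2-p_1)\,\alpha,\qquad\frac{L'_1K_2-L'_2K_1}{K_1M'}=(p_2-p_1)\,\alpha'.\tag{2}$$
*Whenever $p_2\ne p_1$, the ranker with the larger ratio in absolute value has the larger AUC.*

*(ii) For $N\ge4$ and every count law, there are two conditions with that count law in which $\alpha-\alpha'$ has opposite signs, but the two orders restricted to any four documents have the same joint law.*

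A factor $s_{12}s'_{12}$ has conditional mean zero unless $Y_1\ne Y_2$. Multiplying by it therefore conditions on a label event without observing any label. Using one such factor or two creates two populations, with prevalences $p_1$ and $p_2$, and each ranker registers the change in proportion to its own skill. In the example of Section 1, the ratios in (2) are $-1/3$ and $-1/6$.

Formula (2) is silent when $p_1=p_2$, but larger patterns may still decide. Call a count law *degenerate* if one of the following holds:

- **(D1)** $\Pr(2\le R\le N-2)=0$.
- **(D2)** $w_r=\lambda p^r(1-p)^{N-r}$ for all $1\le r\le N-1$, for some $\lambda>0$ and $p\in(0,1)$.

Family (D1) includes collections with at most one relevant document per query. In (D2), mixed pools look as if their labels had been drawn independently.

**Theorem 2 (Classification).** *Let $N\ge6$.*

*(i) If the count law is not degenerate, then $\alpha$, $\alpha'$ and $w_1,\dots,w_{N-1}$ are identified.*

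*(ii) If in addition $w_{N-1}=0$, then $\Pr(Y=y,\sigma=\tau,\sigma'=\tau')$ is identified for every mixed $y$ and all orders $\tau,\tau'$. Hence $V(a)-V(b)$, $H$ and $H_z$ are identified for every utility and for all actions and signals computed from the two orders.*

*(iii) For every degenerate count law, there are two conditions with that count law, the same law of $(\sigma,\sigma')$, and opposite signs of $\alpha-\alpha'$.*

Parts (i) and (ii) hold for all score distributions in the model, with no genericity assumption. If every pool has at least two irrelevant documents, (D2) is impossible, and their hypothesis reduces to $\Pr(R\ge2)>0$.

An adapted ranking depends on the scorer's embeddings and not only on its order. To cover it, keep the model for the retriever and replace the scorer by an arbitrary observed state $W$. Assume that $W$ is independent of $X$ given $Y$, and that the law of $(Y,W)$ is invariant under reindexing the documents. Let $\sigma'$ be any order computed from $W$ in a way that commutes with reindexing.

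**Theorem 3 (Arbitrary scorer).** *In this model, suppose that $R\equiv r$ for a known $r$ with $2\le r<N/2$, and that the observable moments $K_1,\dots,K_r$ are nonzero. Then the law of $(W,\sigma)$ determines the law of $(Y,W,\sigma)$. It therefore determines the value of every action, and the quantities $\mu(z)$, $H$ and $H_z$, for all actions and signals computed from $(W,\sigma)$.*

These actions include ALL at every step size and anchor depth, and the signals include score entropy and the anchor loss.

## 4 CERTIFIED SELECTION WITHOUT LABELS

Return to the model of Section 2, with $N\ge5$ and the retriever as incumbent. Define
$$\Psi=\big|(L_1'K_2-L_2'K_1)M\big|-\big|(L_1K_2-L_2K_1)M'\big|.$$
Estimate each of the eight moments by averaging over $n$ queries and all ordered five-tuples of distinct documents, and let $\hat\Psi$ be the plug-in value. The rule is to deploy the scorer if $\hat\Psi>12\rho_n$, where $\rho_n=\sqrt{2\ln(16/\delta)/n}$, and otherwise to keep the retriever.

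**Corollary 1 (Safety and power).** *For every count law, with probability at least $1-\delta$, the rule deploys the scorer only if $\alpha'>\alpha$, and does deploy it if $\Psi>24\rho_n$.*

The quantity $\Psi$ depends on the count law only through the law of five labels. The pool size thus plays no role when, for example, each query draws its own prevalence from a fixed distribution and then draws labels independently. Sparse relevance is more expensive, for every selector.

**Theorem 4 (How many unlabeled queries).** *Fix $0<\epsilon\le1/12$. For $N\ge5$, consider the conditions with $R\equiv2$ and $\min(\alpha,\alpha',|\alpha-\alpha'|)\ge\epsilon$. The least number of queries with which some selector names the ranker of larger AUC, with probability at least $3/4$ in every such condition, is $\Theta(N^4)$. The constants depend only on $\epsilon$.*

The upper bound uses (2) with a sharper variance estimate than Corollary 1. For comparison, $O(\epsilon^{-2})$ labeled queries suffice for every $N$, since one relevant–irrelevant pair gives a bounded unbiased estimate of $\alpha-\alpha'$.

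## 5 RELATED WORK

Estimating accuracy from conditionally independent judges goes back at least to Dawid & Skene (1979). Hall & Zhou (2003) show that a nonparametric two-component mixture is identified from three independent views under mild conditions, but not from two. Our counterexample for (D2) is an instance of their non-identifiability. General identification and risk-estimation results likewise use three views (Allman et al., 2009; Steinhardt & Liang, 2016). The closest work on rankings is Ahsen et al. (2018), which extends Parisi et al. (2014): the covariance of two rankers factors into their skills, as our $K_1$ does, and further rankers separate the factors. Judgment-free retrieval evaluation also pools many systems (Soboroff et al., 2001).

Two views are known to suffice with side information. Hui & Walter (1980) use two observed populations with different prevalences, Hanada & Futami (2026) form such populations from an additional score, and Jochmans et al. (2017) impose tail restrictions. Grouped observations can also identify mixtures when values are comparable across groups (Vandermeulen & Scott, 2019). We use none of these: the two populations are latent and are formed from the orders themselves. Case 1 of Appendix A.4 is the Hui–Walter calculation applied to them. The functional $\beta$ is, up to a constant, that of Lehmann (1951), and Appendix A.9 uses the rank formula of Hoeffding (1951). To our knowledge, identity (2), the classification and the $N^4$ rate are new.

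## 6 LIMITATIONS AND CONCLUSION

**Limitations.** We report no experiments. Independence given binary relevance is a strong assumption, and it excludes a retriever adapting its own encoder. It can be refuted without labels. Among three documents two share a label, and exchanging their retriever scores preserves the law, so the two orders on a triple must differ by an even permutation with probability exactly $1/2$. Some restriction on query-to-query variation is also necessary: a retriever that returns a random order on a random half of the queries cannot be told apart from a scorer that does so. Theorem 4 treats only two relevant documents, and our negative results concern selectors that see only orders.

**Conclusion.** Under independent errors, two rankings determine which of them is better, except for two families of count laws. When relevance is sparse, labels remain valuable because a constant number of labeled queries replaces order $N^4$ unlabeled ones.

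## A PROOFS

Let $\pi$ map a document's position under the retriever to its position under the scorer. By exchangeability, $\sigma$ is uniform and independent of $\pi$, so $\pi$ carries all the information in $(\sigma,\sigma')$. Exchanging the rankers replaces $\pi$ by $\pi^{-1}$. Let $A_r(S)$ be the probability, given $R=r$, that the retriever puts the relevant documents in the set of positions $S$. Documents with equal labels are ordered uniformly, so
$$\Pr(\pi)=\sum_r\frac{\Pr(R=r)}{r!\,(N-r)!}\sum_{|S|=r}A_r(S)A'_r(\pi S).\tag{3}$$

We use the following standard facts (Diaconis, 1988; Filmus, 2016). The functions on the slice $\{y\in\{0,1\}^N:|y|=r\}$ split into orthogonal *levels* $\ell=0,\dots,\min(r,N-r)$. Level $\ell$ is spanned by the products
$$\chi(y)=\prod_{l=1}^\ell(y_{i_l}-y_{j_l})$$
over disjoint pairs. The levels are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group, of dimensions $d_\ell=\binom N\ell-\binom N{\ell-1}$. For $f,g$ in level $\ell$ and a uniform permutation $\pi$, Schur orthogonality gives
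$$\mathbb E\langle f,g\circ\pi\rangle^2=\|f\|^2\|g\|^2/d_\ell.\tag{4}$$
Inner products are averages over the slice.

### A.1 LEMMA 1

The mean of $t_{ij;S}$ vanishes if $Y_i=Y_j$, and changes sign when the two labels are exchanged. For $Y_i=1$, $Y_j=0$ and $Y_S=y$, it equals
$$P_k(y)=\int\prod_{l=1}^kF_{y_l}\,(F_0\,dF_1-F_1\,dF_0).\tag{5}$$
Put $\Phi=F_0-F_1$. Then $F_y=F_0-y\Phi$, and the measure in (5) is $\Phi\,dF_0-F_0\,d\Phi$. The top coefficient is $(-1)^k\int\Phi^k(\Phi\,dF_0-F_0\,d\Phi)$. Integrating the second term by parts gives $(-1)^k\kappa_k$.

If $\Phi=0$ held $F_0$-almost everywhere, then $\int\Phi\,dF_1=\int\Phi\,dF_0-\int\Phi\,d\Phi=0$ as well. Neither distribution would put mass on the nonempty open set $\{\Phi>0\}$, so $\Phi$ would be constant on each of its components, which is impossible. Hence $\kappa_k>0$. Finally, $\beta\ge\frac32(\int\Phi\,dF_0)^2=3\alpha^2/8$ by Jensen's inequality. □

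### A.2 THEOREM 1(i)

Given $Y$, statistics of different rankers are independent, and so are statistics of one ranker on disjoint sets of documents. By Lemma 1,
$$\mathbb E[t_{12;4}-t_{12;3}\mid Y]=\beta(Y_1-Y_2)(Y_3-Y_4).$$
Since $(Y_1-Y_2)^2$ is the indicator of $Y_1\ne Y_2$, we obtain
$$K_j=(\alpha\alpha')^jD_j,\qquad M=\beta\alpha'^2D_2,$$
$$L_1=\alpha'D_1(\gamma-\beta p_1),\qquad L_2=\alpha\alpha'^2D_2(\gamma-\beta p_2).$$
Thus $K_1,K_2,M>0$, and
$$\frac{L_j}{K_j}=\frac{\gamma-\beta p_j}{\alpha}\quad(j=1,2),\qquad\frac M{K_2}=\frac\beta{\alpha^2}.\tag{6}$$
Dividing $L_1/K_1-L_2/K_2$ by $M/K_2$ gives the first identity in (2). The second is symmetric. □

### A.3 THEOREM 1(ii)

**Lemma 2 (Local freedom).** *For every $m$ there is a ranker such that every family of symmetric multi-affine polynomials sufficiently close to its $(P_0,\dots,P_m)$ belongs to some ranker.*

*Proof.* On $[0,1]$ take $F_0(u)=u$ and $F_1(u)=h(u)=(e^u-1)/(e-1)$. If $y$ has $a$ zeros and $b$ ones, integration by parts in (5) gives
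$$P_{a+b}(y)=\frac1{b+1}-\frac{a+b+2}{b+1}\int_0^1u^ah^{b+1}\,du.$$
Replace $h$ by $h+u(1-u)\sum_{a+b\le m}\varepsilon_{ab}u^ah^b$. For small $\varepsilon$ this function is still increasing and strictly convex, so it defines a ranker. Up to nonzero row factors, the Jacobian of the values $P_{a+b}(y)$ at $\varepsilon=0$ is the Gram matrix of the functions $u^ah^b$ with weight $u(1-u)$. These functions are linearly independent, because the $u^ae^{bu}$ are. The inverse function theorem completes the proof. □

Four documents of a pool form a condition with $N=4$, so assume $N=4$. If $D_1=0$, the orders are independent and uniform for all rankers, and there is nothing to prove. Otherwise take the retriever from Lemma 2 with $m=2$. For $c<1$ close to $1$, choose a scorer with
$$P_k'=c^2P_k+(c-c^2)\,\mathbb E_1P_k,\qquad k=0,1,2,$$
where the expectation is over $k$ of the labels $Y_3,Y_4$. Then $\alpha'=c\alpha$ and $\beta'=c^2\beta$. We show that $\pi$ and $\pi^{-1}$ have the same law, so that exchanging the rankers gives the second condition.

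*Single positions.* Let $u_k=\sum_{j\ne1}\sum_{|S|=k}t_{1j;S}$. If $b$ documents lie below document 1, then
$$u_k=(k+2)\binom b{k+1}-\binom3{k+1}.$$
So $1,u_0,u_1,u_2$ span the functions of its position. By Lemma 1, $\mathbb E[u_k\mid Y]=(4Y_1-R)\bar P_k(R)$, where $\bar P_k(R)$ sums $P_k$ over the $k$-subsets of two labels with total $R-1$. Since $\mathbb E[(4Y_1-R)^2\mid R]=6\Pr(Y_1\ne Y_2\mid R)$,
$$\mathbb E[u_ku_l']=6D_1\big(c^2\,\mathbb E_1[\bar P_k\bar P_l]+(c-c^2)\,\mathbb E_1\bar P_k\,\mathbb E_1\bar P_l\big).$$
This is symmetric in $k,l$, and both positions are marginally uniform. Hence $\Pr(\pi(i)=j)$ is symmetric in $i,j$.

*The full law.* In (3), the terms with $r\ne2$ are linear combinations of the indicators $\mathbb 1[\pi(i)=j]$. For $r=2$, split $A_2$ and $A_2'$ into their even and odd parts under $S\mapsto S^c$. The cross terms cancel. An odd function has the form $\sum_{i\in S}x_i$ with $\sum_ix_i=0$, so the odd parts contribute $2\sum_ix_ix'_{\pi(i)}$, again a combination of these indicators.

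The even part is determined by the probabilities $g_1,g_2,g_3$ that relevance splits the positions as $12|34$, $13|24$ and $14|23$. Take $Y=(1,0,1,0)$. Given the three splits, $s_{12}s_{34}$ has means $1,0,-1$, and $t_{12;4}-t_{12;3}$ has means $\frac12,-\frac14,-\frac14$. Thus
$$\alpha^2=g_1-g_3,\qquad\beta=(3g_1-1)/4.$$
It follows that $g_i'-\frac13=c^2(g_i-\frac13)$ for all $i$. The contribution of the even parts is therefore invariant under $\pi\mapsto\pi^{-1}$.

So the function $\Pr(\pi)-\Pr(\pi^{-1})$ lies in the span of the indicators $\mathbb 1[\pi(i)=j]$. By the first step it is orthogonal to each of them, and hence it is zero. □

### A.4 THEOREM 2(i)

Call a quantity *known* if we have computed it from the law of $(\sigma,\sigma')$. Whether $D_j>0$ is known from $K_j$. Since (D1) fails, $D_2>0$, and (6) makes $\beta/\alpha^2$ and $\beta'/\alpha'^2$ known. Below, $j$ ranges over indices with $D_j>0$ for which the documents mentioned exist, and $a,b>2j$ are distinct. Put $v_j=\mathrm{Cov}_j(Y_a,Y_b)$.

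In the product defining $K_j$, replace a factor $s_{2l-1,2l}$ by $t_{2l-1,2l;S}$ with $S\subseteq\{2j+1,\dots,N\}$. The resulting moment, divided by $K_j$, is $\mathbb E_j[P_{|S|}(Y_S)/\alpha]$. Several factors can be replaced at once, provided the sets used by the same ranker are disjoint, and then the corresponding terms multiply inside $\mathbb E_j$. We call this the *replacement rule*. For $S=\{a\}$, multiplication by the known number $-\alpha^2/\beta$ turns the inserted term into $\alpha(Y_a-\gamma/\beta)$.

Taking differences of means and centered moments, we know
$$\alpha(p_j-p_1),\qquad\alpha'(p_j-p_1),\qquad\alpha\alpha'p_j(1-p_j),\qquad\alpha\alpha'v_j.\tag{7}$$
For $j\ge2$, two retriever factors can be replaced, so we also know
$$\alpha^2v_j,\qquad\alpha^2\alpha'(1-2p_j)v_j.\tag{8}$$
The last uses $\mathbb E_j[(Y_a-p_j)^2(Y_b-p_j)]=(1-2p_j)v_j$.

It suffices to find $\alpha/\alpha'$ and, for one $j$, the number $\alpha'(1-2p_j)$. Indeed, (7) then gives $\alpha'^2p_j(1-p_j)$, and
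$$\alpha'^2=[\alpha'(1-2p_j)]^2+4\alpha'^2p_j(1-p_j).$$
This yields $\alpha'$, $\alpha$, every $p_j$ and every $D_j$. These determine $w_1,\dots,w_{N-1}$ through
$$D_j=2^j\sum_i\binom{N-2j}iw_{j+i},\qquad D_jp_j=2^j\sum_i\binom{N-2j-1}iw_{j+1+i},\tag{9}$$
with $D_jp_j=0$ when $D_j=0$. The system is triangular: in the order $D_1,D_1p_1,D_2,\dots$, each of its $N-1$ equations involves one unknown fewer than the previous one.

By (7), it is known which of the following cases holds.

*Case 1: $p_j\ne p_1$ for some $j$.* The first two quantities in (7) give $\alpha/\alpha'$. We then know
$$\frac{\alpha'^2[p_j(1-p_j)-p_1(1-p_1)]}{\alpha'(p_j-p_1)}+\alpha'(p_j-p_1)=\alpha'(1-2p_1).$$

*Case 2: $v_j\ne0$ for some $j\ge2$.* Dividing $\alpha^2v_j$ by $\alpha\alpha'v_j$ gives $\alpha/\alpha'$. The ratio of the quantities in (8) gives $\alpha'(1-2p_j)$.

*Case 3: every $p_j$ equals $p$, and $v_j=0$ for $j\ge2$.* Here $0<p<1$ because $D_2>0$. The recursion
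$$D_{j+1}=2D_j\big(p(1-p)-v_j\big)$$
shows that $D_j>0$ for all $j\le N/2$, including $j=3$. If $v_1$ were zero, the left sides of (9) would be a common multiple of their values under i.i.d. Bernoulli$(p)$ labels, which gives (D2). So $v_1\ne0$, and this too is visible in (7).

Put $\xi_a=Y_a-p$ and write
$$P_2(Y_5,Y_6)/\alpha=e_0+e_1(\xi_5+\xi_6)+e_2\xi_5\xi_6,\qquad e_2=\kappa_2/\alpha>0.$$
By the replacement rule, the means of this expression under $\mathbb E_1$ and $\mathbb E_2$ are known. Their difference is $e_2v_1$. Lemma 1 also gives
$$K_3^{-1}\,\mathbb E\big[(t_{12;35}-t_{12;36}-t_{12;45}+t_{12;46})\,s'_{12}s'_{34}s'_{56}\big]=e_2/\alpha^2.$$
Hence $\alpha^2v_1$ is known, and (7) gives $\alpha/\alpha'$. Replacing a scorer factor as well, we know for $j=1,2$
$$\mathbb E_j\big[\alpha'\xi_5\,P_2(Y_5,Y_6)/\alpha\big]=\alpha'e_1\big(p(1-p)+v_j\big)+\alpha'e_2(1-2p)v_j.$$
For $j=2$ this is $\alpha'e_1p(1-p)$. The ratio $v_1/(p(1-p))$ is known from (7), so the first term for $j=1$ is known. Subtracting it and dividing by $e_2v_1$ gives $\alpha'(1-2p)$. □

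### A.5 THEOREM 2(ii)

By part (i), the set $\mathcal R=\{1\le r\le N-1:w_r>0\}$ is known. Let $m=|\mathcal R\cap[2,N-2]|\le N-3$. Since $w_{N-1}=0$, we have $|\mathcal R|\le m+1$. Because the top coefficients in Lemma 1 are nonzero, the polynomials $P_{|T|}(y_T)$ with $T\subseteq S$ and $|T|\le k$ span the multi-affine polynomials in $y_S$ of degree at most $k$.

*Step 1: $P_k$ and $P'_k$ are known for $k\le m$.* Part (i) covers $k=0$. Assume the claim below $k$, and take $S\subseteq\{5,\dots,N\}$ with $|S|=k-1$. Any function $f(Y_S)$ equals $\sum_{T\subseteq S}\lambda_TP'_{|T|}(Y_T)$ with known coefficients. Therefore we know
$$\mathbb E\Big[(t_{12;S\cup3}-t_{12;S\cup4})\,s'_{34}\sum_T\lambda_Tt'_{12;T}\Big]=\alpha'D_2\,\mathbb E_2\big[f(Y_S)\big(P_k(1,Y_S)-P_k(0,Y_S)\big)\big].$$

A value of $Y_S$ with $i$ ones has a known probability under $\mathbb E_2$, which is positive if $\mathcal R$ meets $[i+2,N-k-1+i]$. This interval omits only $k-1<m$ integers of $[2,N-2]$, so it does meet $\mathcal R$. Taking $f$ to be indicators, we learn every first difference of the symmetric polynomial $P_k$. The remaining constant is fixed by $\mathbb E[t_{12;T}s'_{12}]=\alpha'D_1\mathbb E_1P_k(Y_T)$ with $|T|=k$. The same argument gives $P'_k$.

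*Step 2: the conditional laws of the orders.* Fix $r\in\mathcal R$ and a product $\chi$ of $\ell\ge1$ disjoint differences. Let $q$ be a polynomial of degree at most $m$ that equals $1$ at $r$ and $0$ on the rest of $\mathcal R$. Since $\chi$ vanishes on unmixed pools, $\chi(Y)q(R)=\chi(Y)\mathbb 1[R=r]$ almost surely.

Where $\chi\ne0$, $R$ equals $\ell$ plus the sum of the labels outside the pairs. So $\chi(Y)q(R)$ is a known linear combination of the functions
$$\chi(Y)P_{|T|}(Y_T)=\alpha^{1-\ell}\,\mathbb E\Big[t_{i_1j_1;T}\prod_{l=2}^\ell s_{i_lj_l}\,\Big|\,Y\Big],$$
with $|T|\le m$ and $T$ outside the pairs. Multiply the corresponding retriever statistic by $\mathbb 1[\sigma'=\tau']$ and take expectations. This gives
$$w_r\sum_{|y|=r}\chi(y)\Pr(\sigma'=\tau'\mid Y=y).$$
Hence all levels $\ell\ge1$ of $y\mapsto\Pr(\sigma'=\tau'\mid Y=y)$ are known on the slice. Its level 0 is $1/N!$ by symmetry. The same holds for $\sigma$, and conditional independence gives the joint probabilities.

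Finally, $\Delta=0$ on unmixed pools. So $\mathbb E\Delta_\pm$ are known, as are $\mathbb E\mu(z)_\pm=\sum_x(\mathbb E[\Delta\mathbb 1[z=x]])_\pm$. □

### A.6 THEOREM 2(iii)

In each case we construct rankers with $\alpha\ne\alpha'$ for which $(\sigma,\sigma')$ and $(\sigma',\sigma)$ have the same law. Exchanging them gives the second condition.

*(D1).* By Lemma 2, choose rankers with $P_k'=cP_k$ for all $k\le N-2$, where $c<1$ is close to $1$. A mixed pool has a lone document whose label differs from all the others. Let $q_k$ be the probability that it beats $k+1$ specified documents. The $q_k$ give all factorial moments of the number of documents below it, so the law of the order is an affine function of them.

The number $q_k-(1-q_k)/(k+1)$ equals $P_k(0,\dots,0)$ if the lone document is relevant, and $-P_k(1,\dots,1)$ otherwise. It vanishes for a uniformly random order. Hence
$$\Pr(\sigma'=\tau\mid Y)=c\Pr(\sigma=\tau\mid Y)+(1-c)/N!,$$
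which also holds on unmixed pools. Therefore
$$\Pr(\sigma=\tau,\sigma'=\tau')=c\,\mathbb E\big[\Pr(\sigma=\tau\mid Y)\Pr(\sigma=\tau'\mid Y)\big]+(1-c)/N!^2,$$
and this is symmetric in $\tau,\tau'$.

*(D2).* Unmixed pools give independent uniform orders. The law of $(\sigma,\sigma')$ is thus $\lambda$ times its law under i.i.d. Bernoulli$(p)$ labels, plus $1-\lambda$ times the uniform law, and it suffices to treat i.i.d. labels. Give label $y$ the score density $1+c(y-p)(2u-1)$ on $[0,1]$, with $c=1$ for the retriever and $c=1/2$ for the scorer. The skills are $1/3$ and $1/6$. The pairs $(X_i,X_i')$ are i.i.d. with the symmetric density $1+\frac12p(1-p)(2u-1)(2v-1)$. □

### A.7 THEOREM 3

Conditioning on $(Y,W)$ and applying Lemma 1 to the retriever alone gives
$$K_1=\alpha\,\mathbb E[(Y_1-Y_2)s'_{12}],\qquad L_1=\mathbb E[(Y_1-Y_2)(\gamma-\beta Y_5)s'_{12}].$$
By exchangeability we may replace $Y_5$ by the average of $Y_3,\dots,Y_N$. On $Y_1\ne Y_2$, this average is the constant $p_1=(r-1)/(N-2)$. The same argument with two pairs applies to $L_2$, and $M=\beta K_2/\alpha^2$ follows directly. So (6) and the first identity in (2) still hold. By (1), $p_2-p_1$ is known and nonzero, which determines $\alpha$.

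For a bounded function $\phi$ and a product $\chi$ of $\ell$ disjoint differences,
$$\mathbb E\Big[\phi(W)\prod_{l=1}^\ell s_{i_lj_l}\Big]=\alpha^\ell\,\mathbb E[\phi(W)\chi(Y)].$$
These products span the functions on the slice, so the law of $(Y,W)$ is determined.

The functions $g(y)=\mathbb E[\phi(W)\mid Y=y]$ are now known. They form a permutation-invariant subspace that contains the constants. It is a sum of levels, since the levels are irreducible and non-isomorphic. It is not orthogonal to level $\ell$, since $K_\ell\ne0$. So it contains every function on the slice. The identities
$$\mathbb E[\phi(W)\mathbb 1[\sigma=\tau]]=\mathbb E[g(Y)\Pr(\sigma=\tau\mid Y)]$$
therefore determine the law of $\sigma$ given $Y$. Conditional independence completes the joint law. □

### A.8 COROLLARY 1

If $D_2>0$, then (2) gives $\Psi=K_1MM'\,|p_2-p_1|\,(\alpha'-\alpha)$. If $D_2=0$, then $M=M'=0$ and $\Psi=0$. So $\Psi>0$ implies $\alpha'>\alpha$.

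All eight statistics lie in $[-1,1]$. For $M$ this holds because $t_{12;3}$ and $t_{12;4}$ both belong to $\{0,s_{12}\}$. By Hoeffding's inequality and a union bound, all eight estimates are within $\rho_n$ of their means with probability at least $1-\delta$. Each of the four triple products in $\Psi$ then moves by at most $3\rho_n$, so $|\hat\Psi-\Psi|\le12\rho_n$. Both claims follow. □

### A.9 THEOREM 4

*Upper bound.* When $R\equiv2$,
$$D_1=\frac{4(N-2)}{N(N-1)},\qquad D_2=\frac8{N(N-1)},\qquad\alpha=(N-2)\Big(\frac{L_2}{K_2}-\frac{L_1}{K_1}\Big)\frac{K_2}M.$$
By Lemma 1 and A.2, $K_1=\Omega(N^{-1})$ and $K_2,M=\Omega(N^{-2})$. The three ratios in the last formula are $O(1)$.

We claim that the within-query averages estimating $K_2$, $L_2$ and $M$ have second moment $O(N^{-2})$. Tuples containing a relevant document form an $O(1/N)$ fraction, so they contribute $O(1/N)$ to each average. Now take two tuples of irrelevant documents that share at most one document. One of the two scorer signs of the first tuple avoids the second tuple. It is a fair sign, independent of all other factors, so the product of the two statistics has mean zero. Pairs of tuples sharing two or more documents form an $O(N^{-2})$ fraction. This proves the claim.

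Take $n\ge CN^4$. By Chebyshev's inequality, with probability at least $3/4$, the estimates of $K_1,L_1,L_1'$ have error $O(C^{-1/2}N^{-2})$ and the other five have error $O(C^{-1/2}N^{-3})$. For large $C$, each ratio then has error $O(C^{-1/2}N^{-1})$. Both skills are thus estimated within $O(C^{-1/2})$, which is below $\epsilon/2$ for $C$ large enough.

*Lower bound.* Dots denote derivatives in $u$. Let $\varphi(u)=u(1-u)$. For $c\in\{1/2,1/4\}$, define a ranker on $[0,1]$ by
$$F_0(u)=u,\qquad F_1=u-\Phi,\qquad\Phi=c\varphi-\frac{c^2\varphi\dot\varphi}{N-2}.$$
Then $\Phi\ge0$, the density $f=1-\dot\Phi$ is at least $1/4$, and the skill is $c/3$. Assigning these two rankers to the two roles, in either order, gives two conditions of the class with opposite answers.

Number positions from the bottom, and let $\zeta_1<\dots<\zeta_N$ be uniform order statistics. Integrating the joint density of the scores over each ordering gives
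$$a_c(\{i,j\}):=\binom N2A_2(\{i,j\})=\mathbb E[f(\zeta_i)f(\zeta_j)]\ge1/16.$$
By (3), the two laws of $\pi$ have densities $\langle a_{1/2},a_{1/4}\circ\pi\rangle$ and $\langle a_{1/4},a_{1/2}\circ\pi\rangle$ relative to the uniform law. Both are at least $1/256$. We compare them level by level; level 0 equals $1$ in both.

Let $m_i$ be the average of $a_c(\{i,j\})$ over $j\ne i$. Level 1 of $a_c$ is $x_i+x_j$, where $x_i=\frac{N-1}{N-2}(m_i-1)$. Let $b_i$ be the density of $\zeta_i$. Given $\zeta_i=u$, the sum $\sum_{j\ne i}f(\zeta_j)$ has mean
$$(i-1)\frac{F_1(u)}u+(N-i)\frac{1-F_1(u)}{1-u}=N-1-\Phi\,\frac{\dot b_i}{b_i}.$$
Multiplying by $fb_i$ and integrating by parts gives
$$x_i=-\int_0^1b_i\,\frac d{du}\Big(\Phi+\frac{\Phi\dot\Phi}{N-2}\Big)\,du.$$
By the choice of $\Phi$, the expression in parentheses is $c\varphi$ plus a polynomial of bounded degree with coefficients $O(N^{-2})$. Hence $x_i=cx_i^*+O(N^{-2})$, where $x_i^*=2i/(N+1)-1$.

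Next, $f(u)=1+c(2u-1)+O(1/N)$ and $\mathrm{Cov}(\zeta_i,\zeta_j)=O(1/N)$. So, uniformly in $i,j$,
$$a_c(\{i,j\})=(1+cx_i^*)(1+cx_j^*)+O(1/N).$$
Projection on level 2 removes constant and additive terms. Level 2 of $a_c$ is therefore $c^2$ times the projection of $x_i^*x_j^*$, up to an error of norm $O(1/N)$.

At each level, the main terms for the two values of $c$ are bounded in norm and proportional to each other. They cancel in the difference of the two densities. By (4), what remains has $L^2$ norm
$$\frac{O(N^{-2})}{\sqrt{N-1}}+\frac{O(N^{-1})}{\sqrt{N(N-3)/2}}=O(N^{-2}).$$
Since the densities are bounded below, the $\chi^2$ divergence per query is $O(N^{-4})$, and the Kullback–Leibler divergence for $n$ queries is $O(n/N^4)$. Success probability $3/4$ in both conditions requires total variation distance at least $1/2$. Pinsker's inequality then gives $n=\Omega(N^4)$. □
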